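# A direct proof of soundness and completeness of flexible coSLD resolution for the regular semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coclauses allow a definite logic program to have a meaning between its least model and its greatest comodel. Dagnino, Ancona and Zucca defined a resolution procedure for such programs. They proved it sound and complete for the *regular* declarative semantics, the union of the finite comodels of the clauses that lie within the least model of clauses and coclauses together. We give a short, self-contained proof of the same theorem. For soundness, the atoms of a successful derivation, instantiated by a computed answer, already form the required comodel. For completeness, one induction builds the derivation in execution order while extending the given answer. No auxiliary inference system, theory of regular trees or transformation of derivations is needed.

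## 1 Introduction

Some predicates on infinite terms are captured neither by induction nor by coinduction. A standard example is the property of containing the number 1 infinitely often. Consider the following program.

$$
\begin{array}{lcl}
\mathit{inf}([N|W]) & \leftarrow & \mathit{inf}(W)\\
\mathit{inf}([1|W]) & \Leftarrow &
\end{array}
$$

The first line alone accepts no list when read inductively, and every infinite list when read coinductively. The second line is a *coclause*. It admits an infinite proof only if each atom in it also has a finite proof from the two lines together. Here this means that every suffix of the list contains a 1, as intended.

Dagnino, Ancona and Zucca (2020) introduced programs of this kind, along with *flexible coSLD resolution* to execute them. The procedure remembers the atoms it is in the course of resolving. When the current atom unifies with one of them, it may switch to ordinary SLD resolution, with coclauses available as clauses. Their main result is that the procedure is sound and complete for the regular declarative semantics, in which only finite comodels are allowed.

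Their proof passes through a third semantics, an inference system on ground atoms with circular hypotheses. Two results of a companion paper (Dagnino 2021) connect this system to the declarative semantics. A further series of lemmas connects it to resolution. In particular, completeness is obtained by resolving the atoms of a goal separately, replaying the resulting derivations under larger sets of equations, and merging them.

We prove the same result, under the same assumptions, by relating derivations directly to finite comodels. Two observations suffice.

- Every coinductive hypothesis was resolved against a clause somewhere in the *same* derivation. A comodel can therefore be read off the derivation as a whole, without giving any meaning to judgments with open hypotheses.
- A finite comodel tells resolution which clause to use next, and bounds the depth of both the coSLD and the SLD phase. Induction on this bound constructs each premise from the equations it actually receives, so nothing has to be replayed or merged.

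Sections 2 and 3 recall programs with coclauses and their operational semantics. Section 4 states the result and reduces it to two lemmas, which are proved in Section 5. Section 6 discusses earlier work.

## 2 Logic programs and coclauses

The definitions in Sections 2–4 are those of Dagnino et al. (2020), with lighter notation.

**Logic programming.** Fix a first-order signature with a countably infinite set of variables. Terms and atoms are possibly infinite trees, and are *ground* when they contain no variable. A *clause* $B\leftarrow C$ consists of a finite atom $B$, its head, and a finite sequence $C$ of finite atoms, its body. A *program* is a finite set of clauses. In inclusions, a sequence stands for the set of its elements.

A *substitution* maps finitely many variables to terms, and is *ground* when all its values are. We write $\theta\preceq\sigma$ when $\sigma$ extends $\theta$ as a partial map.

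For a program $P$ and a set $I$ of ground atoms, $T_P(I)$ is the set of heads of those ground instances of clauses of $P$ whose bodies are included in $I$. The set $I$ is a *model* of $P$ if $T_P(I)\subseteq I$, and a *comodel* if $I\subseteq T_P(I)$. Since $T_P$ is monotone, unions of comodels are comodels.

**Coclauses.** A *program with coclauses* is a pair of programs. The members of the first are its clauses, and those of the second its coclauses. If $Q$ is such a pair, $Q^+$ denotes the result of turning its coclauses into clauses. Throughout the paper we fix

$$\Pi=\langle P,P_{co}\rangle,\qquad\text{so that}\qquad \Pi^+=\langle P\cup P_{co},\emptyset\rangle .$$

Set

$$M_0=\emptyset,\qquad M_{d+1}=T_{P\cup P_{co}}(M_d),\qquad M=\bigcup_{d\in\mathbb N}M_d .$$

By monotonicity, the sets $M_d$ increase and lie in every model of $P\cup P_{co}$. Since bodies are finite, their union is a model. Thus $M$ is the least model of $P\cup P_{co}$. The *declarative semantics* of $\Pi$ is the largest comodel of $P$ included in $M$.

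## 3 Big-step operational semantics

A *goal* $\langle G;E\rangle$ consists of a finite sequence $G$ of finite atoms and a finite set $E$ of equations between finite terms. We write $\mathsf{sol}(E)$ for the set of ground substitutions that unify every equation of $E$.

For $A=p(s_1,\dots,s_n)$ and $B=p(t_1,\dots,t_n)$, let $E_{A,B}=\{s_1=t_1,\dots,s_n=t_n\}$. Two atoms $A,B$ are *unifiable in* $E$ if they have the same predicate symbol and $E\cup E_{A,B}$ has a unifier, possibly with infinite terms as values.

The judgment $Q;S\Vdash\langle G;E\rangle\Rightarrow E'$ says that the goal succeeds with output $E'$ in the program with coclauses $Q$. Here $S$ is a finite set of finite atoms, the *coinductive hypotheses*. A *derivation* is a finite tree built with the following rules.

$$
\text{(empty)}\quad \frac{}{Q;S\Vdash\langle\varepsilon;E\rangle\Rightarrow E}
$$

$$
\text{(step)}\quad
\frac{Q;S\cup\{A\}\Vdash\langle C;E\cup E_{A,B}\rangle\Rightarrow E_1\qquad Q;S\Vdash\langle G_1,G_2;E_1\rangle\Rightarrow E'}
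{Q;S\Vdash\langle G_1,A,G_2;E\rangle\Rightarrow E'}
$$

$$
\text{(co-hyp)}\quad
\frac{Q^+;\emptyset\Vdash\langle A;E\cup E_{A,B}\rangle\Rightarrow E_1\qquad Q;S\Vdash\langle G_1,G_2;E_1\rangle\Rightarrow E'}
{Q;S\Vdash\langle G_1,A,G_2;E\rangle\Rightarrow E'}
$$

The last two rules *select* the atom $A$, and both require $A$ and $B$ to be unifiable in $E$. In addition:

- in (step), $B\leftarrow C$ is a fresh renaming of a clause of $Q$, so it shares no variable with $S$ or with the goal of the conclusion;
- in (co-hyp), $B\in S$ and $Q$ has at least one coclause.

Resolution starts with $S=\emptyset$. Dagnino et al. also require the variables of $S$ to occur in $E$. This holds automatically throughout a derivation starting with $S=\emptyset$, because $A$ enters $S$ only when $E_{A,B}$ enters $E$, and equations are never removed.

## 4 Soundness and completeness

**Regular declarative semantics.** No effective procedure is complete for the unrestricted declarative semantics, already in the purely coinductive case (Ancona and Dovier 2015). The result therefore concerns the following restriction.

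**Definition 4.1.** The *regular declarative semantics* $R$ of $\Pi$ is the union of all finite comodels of $P$ included in $M$. The answers to $\langle G;E\rangle$ that are *correct in* $R$ form the set

$$\mathsf{ans}(G,E,R)=\{\theta\in\mathsf{sol}(E)\mid G\theta\subseteq R\}.$$

A finite comodel has finitely many atoms, but these may be arbitrary infinite trees. The next two statements are Theorems 6.2 and 6.3 of Dagnino et al. (2020).

**Theorem 4.1 (Soundness w.r.t. the regular semantics).** *If $\Pi;\emptyset\Vdash\langle G;E\rangle\Rightarrow E'$, then $\mathsf{sol}(E')\subseteq\mathsf{ans}(G,E,R)$.*

**Theorem 4.2 (Completeness w.r.t. the regular semantics).** *For every $\theta\in\mathsf{ans}(G,E,R)$ there are $E'$ and $\sigma\in\mathsf{sol}(E')$ such that $\Pi;\emptyset\Vdash\langle G;E\rangle\Rightarrow E'$ and $\theta\preceq\sigma$.*

As $R$ is a comodel included in $M$, Theorem 4.1 also gives soundness for the unrestricted declarative semantics, which is their Theorem 6.1.

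**Proof technique.** The first lemma names the comodel that justifies a computed answer.

**Lemma 4.1 (From a derivation to a comodel).** *Let $\mathcal D$ be a derivation of $\Pi;\emptyset\Vdash\langle G;E\rangle\Rightarrow E'$, and let $\theta\in\mathsf{sol}(E')$. Then $\theta\in\mathsf{sol}(E)$, and*

$$X=\{A\theta\mid A\text{ is an atom in the goal of a judgment of }\mathcal D\text{ with program }\Pi\}$$

*is a finite comodel of $P$ included in $M$.*

In the other direction, suppose that a finite comodel $X\subseteq M_k$ is given. We apply clauses that stay within $X$ until an atom repeats, which takes at most $|X|$ nested steps. We then apply (co-hyp) and descend through $M_k,M_{k-1},\dots,M_0$. In the second lemma, $d$ bounds the depth still needed.

**Lemma 4.2 (From a comodel to a derivation).** *Let $X\subseteq M_k$ be a finite comodel of $P$. Consider a goal $\langle G;E\rangle$, hypotheses $S$, a solution $\theta\in\mathsf{sol}(E)$ and $d\in\mathbb N$, and suppose that either*

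- *(a) $Q=\Pi^+$ and $G\theta\subseteq M_d$, or*
- *(b) $Q=\Pi$, $P_{co}\neq\emptyset$, $G\theta\subseteq X$ and $k+|X\setminus S\theta|<d$.*

*Then there are $E'$ and $\sigma\in\mathsf{sol}(E')$ such that $Q;S\Vdash\langle G;E\rangle\Rightarrow E'$ and $\theta\preceq\sigma$.*

*Proof of Theorem 4.1.* Let $\theta\in\mathsf{sol}(E')$. Lemma 4.1 gives $\theta\in\mathsf{sol}(E)$ and $G\theta\subseteq X\subseteq R$. ∎

*Proof of Theorem 4.2.* Each atom of $G\theta$ belongs to a finite comodel included in $M$. Choose one for each atom, and let $X$ be their union. Then $X$ is a finite comodel, and $G\theta\subseteq X\subseteq M_k$ for some $k$. Apply Lemma 4.2 with $S=\emptyset$. If $P_{co}=\emptyset$, then $\Pi=\Pi^+$ and (a) holds with $d=k$. Otherwise (b) holds with $d=k+|X|+1$. ∎

**Example.** Take the program of the Introduction and the goal $\langle \mathit{inf}(L);\{L=[0,1|L]\}\rangle$. Let $u=[0,1,0,1,\dots]$ and $v=[1,0,1,0,\dots]$. Then $X=\{\mathit{inf}(u),\mathit{inf}(v)\}$ is a comodel included in $M_2$, so we start with $\theta=\{L\mapsto u\}$ and $d=5$. The root and the successive first premises are as follows.

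| $d$ | Program | Instantiated goal | Rule |
|---|---|---|---|
| 5 | $\Pi$ | $\mathit{inf}(u)$ | (step) with the clause |
| 4 | $\Pi$ | $\mathit{inf}(v)$ | (step) with the clause |
| 3 | $\Pi$ | $\mathit{inf}(u)$ | (co-hyp) |
| 2 | $\Pi^+$ | $\mathit{inf}(u)$ | (step) with the clause |
| 1 | $\Pi^+$ | $\mathit{inf}(v)$ | (step) with the former coclause |
| 0 | $\Pi^+$ | $\varepsilon$ | (empty) |

## 5 Proofs

**Soundness.**

*Proof of Lemma 4.1.* The rules pass equations along and only ever add to them, so every set of equations in $\mathcal D$ is included in $E'$. Hence $\theta\in\mathsf{sol}(E)$, and $A\theta=B\theta$ at every application of (step) or (co-hyp). We first show:

> $(\ast)$ If $A$ is an atom in the goal of a judgment of $\mathcal D$ with program $Q$, then $A\theta=A'\theta$ for some atom $A'$ selected in $\mathcal D$ by a (step) with program $Q$.

Follow second premises from that judgment. They keep the program and remove one atom at a time until the goal is empty, so $A$ is eventually selected. If it is selected by (step), take $A'=A$. If it is selected by (co-hyp), let $A'$ be the hypothesis used. The set of hypotheses is empty at the root and is emptied whenever the program changes. So $A'$ was added by a (step) with program $Q$ that selected it. This proves $(\ast)$.

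In $(\ast)$, the atom $A'$ shares no variable with the fresh head of its step, and the ground substitution $\theta$ unifies the two. Their common instance is therefore ground. So $\theta$ makes all goal atoms and all renamed clauses of $\mathcal D$ ground.

*$X$ is a finite comodel.* It is finite because $\mathcal D$ is. By $(\ast)$, each of its elements equals $B\theta$ for some renamed clause $B\leftarrow C$ of $P$ used by a (step) with program $\Pi$. The first premise of that step shows that $C\theta\subseteq X$. Hence $X\subseteq T_P(X)$.

*$X$ is included in $M$.* By induction on subderivations, $\theta$ maps the goal atoms of every judgment of $\mathcal D$ into $M$. Indeed, every goal atom of a conclusion reappears in the goal of a premise, except possibly the atom $A$ selected by (step). For that atom, $A\theta\leftarrow C\theta$ is a ground instance of a clause of $P\cup P_{co}$, and $C\theta\subseteq M$ by the induction hypothesis. As $M$ is a model, $A\theta\in M$. ∎

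**Completeness.**

*Proof of Lemma 4.2.* Conditions (a) and (b) are preserved when $\theta$ is extended, since instances that are already ground do not change. We use induction on $d$ and, for fixed $d$, on the length of $G$, for all $Q,S,E,\theta$ at once.

If $G$ is empty, apply (empty) and take $\sigma=\theta$. Otherwise write $G=G_1,A,G_2$, with $A$ any atom of $G$. We choose a rule and derive its first premise.

*Case 1: (b) holds and $A\theta=B\theta$ for some $B\in S$.* Then $\theta\in\mathsf{sol}(E\cup E_{A,B})$, and $A\theta\in M_k$ with $k<d$. The induction hypothesis, in form (a) with bound $k$, gives the first premise of (co-hyp):

$$\Pi^+;\emptyset\Vdash\langle A;E\cup E_{A,B}\rangle\Rightarrow E_1 .$$

*Case 2: otherwise.* The atom $A\theta$ is the head of a ground instance of a clause of $Q$, with body in $M_{d-1}$ under (a) and in $X$ under (b). (Under (a), $d>0$ because $M_0=\emptyset$.) Take a fresh renaming $B\leftarrow C$ of this clause that also avoids the finite set $\mathrm{dom}(\theta)$. Extend $\theta$ to $\theta'$ on the new variables so that $B\theta'\leftarrow C\theta'$ is that ground instance. Then $\theta'\in\mathsf{sol}(E\cup E_{A,B})$.

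Under (b) we have $A\theta\in X\setminus S\theta$, since Case 1 does not apply, and so

$$|X\setminus(S\cup\{A\})\theta'|<|X\setminus S\theta| .$$

Thus whichever of (a) and (b) was assumed holds again for $C$, $S\cup\{A\}$, $\theta'$ and $d-1$. The induction hypothesis gives the first premise of (step):

$$Q;S\cup\{A\}\Vdash\langle C;E\cup E_{A,B}\rangle\Rightarrow E_1 .$$

In both cases the side conditions of the rule hold, and the induction hypothesis also provides $\theta_1\in\mathsf{sol}(E_1)$ with $\theta\preceq\theta_1$. The assumed condition still holds for $\theta_1$ and the shorter sequence $G_1,G_2$, with the same $S$ and $d$. The induction hypothesis therefore gives the second premise

$$Q;S\Vdash\langle G_1,G_2;E_1\rangle\Rightarrow E'$$

and some $\sigma\in\mathsf{sol}(E')$ with $\theta\preceq\theta_1\preceq\sigma$. Applying the chosen rule completes the proof. ∎

The construction adds every renamed variable to the domain of the substitution, and later renamings avoid that domain. It therefore also meets the stricter reading of freshness, in which no variable is reused anywhere in a derivation.

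## 6 Related work and conclusion

We have reproved that flexible coSLD resolution is sound and complete for the regular declarative semantics, with one lemma for each direction and no imported result. Since the selected atom in the proof of Lemma 4.2 is arbitrary, Theorem 4.2 remains true when resolution always selects, for instance, the leftmost atom.

CoSLD resolution is due to Simon et al. (2006), who state a completeness result for queries with rational proofs, in a setting without coclauses. Ancona and Dovier (2015) gave the big-step presentation and proved it sound.

Ancona, Dagnino and Zucca (2017) treated cofacts, that is, coclauses with empty body. They proved soundness by bounded coinduction: a set is shown to be a comodel and to be included in $M$. Lemma 4.1 makes the same two checks. Their set consists of all operationally successful atoms, so the checks require new derivations to be constructed. Ours comes from one derivation and one substitution, and is checked by inspection.

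The techniques we combine also have precedents elsewhere. Stärk (1990) proved completeness of SLD resolution directly, letting finite proof trees of a known answer guide the derivation, and case (a) of Lemma 4.2 is an argument of this kind. Collecting the visited judgments into a comodel, and bounding a search by the number of judgments not yet assumed, are familiar from algorithms for recursive subtyping (Brandt and Henglein 1998; Gapeyev et al. 2002). Dagnino (2021) established the correspondence between finite comodels and proofs with circular hypotheses for arbitrary finitary inference systems, where unification plays no role.

The closest work, and to our knowledge the only earlier proof of Theorems 4.1 and 4.2, is that of Dagnino et al. (2020), including the appendix of the arXiv version. The present proof dispenses with the following parts of it:

- the intermediate inference system, and the imported theorem identifying it with the regular semantics;
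- the imported result that the regular semantics without coclauses is the least model;
- the proposition that replays a derivation under more equations, with its restrictions and unions of compatible substitutions;
- the lemma that merges derivations of separate goals;
- the separate completeness lemmas for SLD resolution and for single atoms.

Their route has the additional merit of exhibiting resolution as an instance of a general construction on inference systems, which we have not pursued. A natural next step would be to formalize the direct proof in a proof assistant, since it never inspects the structure of an infinite term.
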